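\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}

\title{Well-Posedness Suffices:\\ Optimal Splitting for Composite Semimonotone Inclusions}
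\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for splitting semimonotone operators rely on a certificate fixed in advance, typically one weighted sum of the operators' inequalities. We show that no such certificate is needed. Fix the linear data and the moduli of a composite inclusion. If the resulting class of problems is well posed, which in finite dimensions means only that every instance has a solution, then one splitting method solves every instance at a linear rate. The method evaluates each operator once per iteration and recomputes the weights from the residual, through a convex problem that involves only the linear data. The residual contracts by $(1+\theta)^{-1/2}$, where the modulus $\theta$ is positive exactly for well-posed classes. For a given $\theta$, no deterministic method has a better worst-case guarantee after any number of rounds. In particular, inclusions coupled by a Cartesian P-matrix have the same dimension-free resolvent complexity as strongly monotone ones, although they need not be monotone in any metric. Under a Cartesian $P_*$ condition, which includes the monotone case, we obtain the optimal residual rate $O(1/k)$.
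\end{abstract}

\noindent\textbf{Mathematics Subject Classification (MSC 2020):} 47H05, 47J25, 65K15, 90C33.

\section{Introduction}

Let $\cH=\bigoplus_{i=1}^n\cH_i$ and $\cK=\bigoplus_{j=1}^p\cK_j$ be real Hilbert spaces. This paper concerns the inclusion
\begin{equation}\label{eq:P}
\text{find }x\in\cH\text{ such that }\quad 0\in Ax+Cx+PB(Rx)+N_{\bar x+\Omega}(x).
\end{equation}
The blocks of $A=\diag(A_1,\dots,A_n)$ are maximally semimonotone and are accessed through resolvents. The blocks of $B=\diag(B_1,\dots,B_p)$ are cocoercive and are evaluated directly. The operators $C,P,R$ are arbitrary bounded linear operators, $\Omega$ is a closed subspace, and $N$ denotes the normal cone.

A splitting method is designed from the linear data and the moduli, and it must then work for all operators with those moduli. We call this family of problems a \emph{class} and its members \emph{instances}. We ask for which classes a convergent splitting exists, and how fast it can be. An obvious necessary condition is that the instances have solutions. We prove that in finite dimensions this condition is sufficient, and that its uniform version is sufficient in every Hilbert space.

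\subsection{Problem classes motivating the question}

\subsubsection{Semimonotone inclusions with matched adjoints}
Alcantara, Dao and Takeda \cite{ADT26} study \eqref{eq:P} when $C=0$ and $P^*=R$ on $\Omega$. Their formulation contains multioperator, linearly coupled and affinely constrained inclusions, and it allows operator-valued moduli and coefficients. It builds on the monotone framework \cite{DTT26} and on the semimonotone analyses of Douglas--Rachford and Chambolle--Pock \cite{EPLP25,ELP25}; see also \cite{Alc26}. These analyses combine the inequalities of the individual operators with weights that do not change along the iteration.

\subsubsection{Unmatched couplings and compositions}
Adjoint mismatch leads to $P^*\ne R$; see \cite{PR26}. An inclusion $0\in Hx+A_1(A_2x)$ with linear $H$, as in nonlinear circuits, takes the form \eqref{eq:P} once $y\in A_2x$ is introduced as a variable. For such compositions Qu, Wu and Chaffey \cite{QWC26} recently proved linear convergence without a monotone metric, under a small-gain condition.

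\subsubsection{Games and complementarity problems}
The inclusion $0\in Ax+Cx$ covers linear complementarity problems and affine games. The classical condition for existence and uniqueness is the Cartesian P-property: $\max_i\ip{x_i}{(Cx)_i}>0$ for all $x\neq0$ \cite{SW69,FP03}. Projection and best-response methods are analysed under additional conditions, such as monotonicity, a potential, or dominance of the diagonal blocks \cite{FP03,PO19}. The P-property itself is handled by Newton-type, merit-function and interior-point methods, which use more about $A$ than its resolvents.

\subsection{Contributions}

\begin{enumerate}
\item We define a modulus $\theta\geq0$ that is positive exactly when the class is well posed. Algorithm~\ref{alg:main} reduces the residual of every instance by the factor $(1+\theta)^{-1/2}$ per iteration. It evaluates each operator once per iteration, all in parallel, and it does not need to know $\theta$ (Theorem~\ref{thm:main}).
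\item This guarantee is exactly optimal among deterministic methods, for every $\theta$ and every number of rounds. The hard instances are strongly monotone. Thus, at a given modulus, passing from strongly monotone classes to all well-posed classes costs no additional evaluations.
\item The weights come from a convex problem in the linear data. It suffices to spend $O(\theta^{-1/2}\log(1/\theta))$ matrix-vector products on it (Theorem~\ref{thm:inexact}).
\item For solvable instances under a Cartesian $P_*$ condition, where $\theta$ may vanish, we obtain the residual rate $O(1/k)$ (Theorem~\ref{thm:pstar}). The hypotheses of \cite{ADT26} on the moduli give this condition with its smallest constant.
\end{enumerate}

The idea is the following. Well-posedness says that each vector admits suitable weights, but different vectors may require different weights. The best weighted sum is a nonconvex function of the vector. Adding the squared norm makes it convex, and the resulting saddle point gives weights that are valid for a whole step of the algorithm.

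\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} states the algorithm and the main results. Section~\ref{sec:P} treats the P-property and compares our results with earlier work. The main proofs are in Section~\ref{sec:proof}, and two auxiliary lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $t_+=\max\{t,0\}$ and $J_A=(I+A)^{-1}$. For a bounded self-adjoint $S$, the notation $S\succ0$ means $S\succeq\epsilon I$ for some $\epsilon>0$, and then $\|x\|_S^2=\ip{x}{Sx}$.

\subsection{Block operators}
Let $\cX=\bigoplus_{i=1}^m\cX_i$. For $w\in[0,\infty)^m$, put $W=\diag(w_1I,\dots,w_mI)$ and $\|a\|_w^2=\sum_iw_i\|a_i\|^2$. Let $\cD$ be the set of block-diagonal linear operators of norm at most one.

\begin{fact}\label{fact}
\begin{enumerate}
\item We have $c=\Delta a$ for some $\Delta\in\cD$ if and only if $\|c_i\|\le\|a_i\|$ for all $i$. Consequently,
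$\min_{\Delta\in\cD}\|y+\Delta^*z\|^2=\sum_i(\|y_i\|-\|z_i\|)_+^2$.
\item Let $f_w$ be continuous convex quadratic functions that depend affinely on $w$ in a compact box. If $s$ minimizes $\max_wf_w$, then $\nabla f_w(s)=0$ for some $w$ that attains the maximum at $s$.
\end{enumerate}
\end{fact}
\begin{proof}
For (i), use rank-one blocks. For (ii), take the maximum over the vertices of the box. The subdifferential of a finite maximum is the convex hull of the active gradients \cite[Chapter 18]{BC17}, and a convex combination of maximizing vertices is a maximizer.
\end{proof}

\subsection{Semimonotone operators}
Let $U,V$ be bounded and self-adjoint, and set
\[
q_{U,V}(x,u)=\ip{x}{u}-\ip{x}{Ux}-\ip{u}{Vu}.
\]
Following \cite{ELP25,EPLP25}, an operator is \emph{$(U,V)$-semimonotone} if $q_{U,V}\geq0$ on all differences of points of its graph. It is \emph{maximally} so if no proper extension has this property. An everywhere defined single-valued $(0,\Sigma^{-1})$-semimonotone operator, with $\Sigma\succ0$, is called \emph{$\Sigma^{-1}$-cocoercive}.

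We call $D\succ0$ \emph{admissible} for $(U,V)$ if
\[
Y:=D+U+DVD\succ0\quad\text{and}\quad S:=Z^*YZ-V\succ0,\qquad\text{where } Z:=\tfrac12Y^{-1}(I+2DV).
\]
The next lemma is a version of Minty's parametrization; compare \cite[Appendix B]{ADT26}. It is proved in Appendix~\ref{app:chart}.

\begin{lemma}\label{lem:chart}
\begin{enumerate}
\item Let $D$ be admissible. The linear isomorphism $(x,u)\mapsto(a,c)$ given by
\[
z=u+Dx,\qquad a=S^{1/2}z,\qquad c=Y^{1/2}(x-Zz)
\]
satisfies $q_{U,V}(x,u)=\|a\|^2-\|c\|^2$. It carries the graphs of the maximally $(U,V)$-semimonotone operators $A$ exactly onto the graphs of the everywhere defined nonexpansive maps $a\mapsto c$. Evaluating such a map costs one resolvent, $x=J_{D^{-1}A}(D^{-1}z)$.
\item The isomorphism $a=\frac12\Sigma^{1/2}y$, $c=\Sigma^{-1/2}v-a$ does the same for $\Sigma^{-1}$-cocoercive operators $B$. Evaluating the map costs one forward evaluation, $v=By$.
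\item If $UV=VU$ and $I-4UV\succ0$, then an admissible $D$ exists.
\end{enumerate}
\end{lemma}

Part (iii) covers $U=0$, $V=0$, and the hypothesis $UV=\vartheta I$ with $\vartheta<1/4$ used in \cite[Section~4]{ADT26}.

\section{Proposed algorithm}\label{sec:alg}

\subsection{Reformulation and algorithm}

\begin{assumption}\label{ass:A}
Each $A_i$ is maximally $(U_i,V_i)$-semimonotone, and an admissible $D_i$ has been fixed. Each $B_j$ is $\Sigma_j^{-1}$-cocoercive.
\end{assumption}

This assumption is in force throughout. Let $\cX=\cH\oplus\cK\neq\{0\}$, with $m=n+p$ blocks. By Lemma~\ref{lem:chart}, the tuples $(x,u,y,v)$ with $u\in Ax$ and $v=By$ are parametrized by the pairs $(a,T(a))$, $a\in\cX$. Here $T=\diag(T_1,\dots,T_m)$, and each $T_i$ is nonexpansive. The \emph{residual} of such a tuple is
\[
\big(\Pi_\Omega(u+Cx+Pv)+\Pi_{\Omega^\perp}(x-\bar x),\ y-Rx\big)\in\cX,
\]
where $\Pi$ denotes orthogonal projection. We allow the residual to be multiplied by any fixed invertible operator. It is affine in $(a,c)$, so it has the form
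\begin{equation}\label{eq:G}
G(a)=Ea+FT(a)-b
\end{equation}
with bounded operators $E,F$ that depend only on the linear data, the moduli and the $D_i$. We scale the residual so that $\|F\|\le1$.

\begin{proposition}\label{prop:reform}
The solutions of \eqref{eq:P} are the $x$-components of the zeros of $G$. The operator $[E\ F]$ is onto. Up to translation of $a$, the instances of the class are exactly the maps \eqref{eq:G} with arbitrary $b\in\cX$ and arbitrary nonexpansive $T_1,\dots,T_m$.
\end{proposition}
\begin{proof}
The residual vanishes exactly when $x\in\bar x+\Omega$, $y=Rx$ and $u+Cx+Pv\in\Omega^\perp$. Its linear part is onto, since $\Pi_\Omega u$, $\Pi_{\Omega^\perp}x$ and $y$ are free. Lemma~\ref{lem:chart} gives all choices of the $T_i$, and by surjectivity any change of $b$ can be absorbed by translating their graphs.
\end{proof}

The kernel of $[E\ F]$ corresponds to the subspace
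\[
\cS=\{(x,u,y,v):\ x\in\Omega,\ y=Rx,\ u+Cx+Pv\in\Omega^\perp\}.
\]
We write $q_i=\|a_i\|^2-\|c_i\|^2$. In the original variables, $q_i$ is the semimonotonicity or cocoercivity form of block $i$.

We call the class \emph{well posed} if there is $\kappa<\infty$ such that every instance has a solution and satisfies
\[
\dist(a,\zer G)\le\kappa\|G(a)\|\qquad\text{for all }a\in\cX .
\]
From now on $\kappa$ denotes the least such constant.

For $s\in\cX$, let $\alpha_i(s)=\|(E^*s)_i\|$ and $\beta_i(s)=\|(F^*s)_i\|$. Define
\begin{equation}\label{eq:theta}
\Phi(s)=\sum_{i=1}^m\big(\alpha_i(s)^2-\beta_i(s)^2\big)_+,\qquad
\theta=\inf_{\|s\|=1}\Phi(s),\qquad \rho=(1+\theta)^{-1/2}.
\end{equation}
With $Q_w=EWE^*-FWF^*$, we have $\Phi(s)=\max_{w\in[0,1]^m}\ip{s}{Q_ws}$. The function $\Phi$ need not be convex, but $\|\cdot\|^2+\Phi$ is convex, because $I+Q_w\succeq I-FF^*\succeq0$.

\begin{algorithm}[Reweighted splitting]\label{alg:main}
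Choose $a^0\in\cX$. For $k=0,1,\dots$:
\begin{enumerate}
\item Evaluate each operator once to obtain $r^k=G(a^k)$.
\item Solve the convex problem $\min_s\frac12(\|s\|^2+\Phi(s))-\ip{r^k}{s}$. That is, find $s^k\in\cX$ and $w^k\in[0,1]^m$ with
\begin{equation}\label{eq:inner}
(I+Q_{w^k})s^k=r^k,\qquad \ip{s^k}{Q_{w^k}s^k}=\Phi(s^k).
\end{equation}
\item Set $a^{k+1}=a^k-W^kE^*s^k$.
\end{enumerate}
\end{algorithm}

The objective in step (ii) is continuous, convex and coercive. Hence a pair satisfying \eqref{eq:inner} exists, by Fact~\ref{fact}(ii). This step does not access $A$ or $B$. Its second condition says that $w_i^k=1$ if $\alpha_i(s^k)>\beta_i(s^k)$, and $w_i^k=0$ if $\alpha_i(s^k)<\beta_i(s^k)$.

\subsection{Some realizations of the scheme}

\begin{example}[Monotone blocks with an arbitrary linear coupling]\label{ex:AC}
Consider $0\in Ax+Cx$ with maximally monotone $A_i$, and let $L>0$ satisfy $L\geq\|C\|$. Apply Lemma~\ref{lem:chart} to $A/L$ with $D=I$. For $u\in Ax$ this gives $x=a+c$ and $u=L(a-c)$. Taking $G=(u+Cx)/(2L)$, we obtain $E=\frac12(I+C/L)$ and $F=-\frac12(I-C/L)$. Therefore
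\begin{equation}\label{eq:mu}
\theta=\frac{\mu(C)}{L},\qquad \mu(C):=\inf_{\|s\|=1}\sum_{i=1}^n\ip{s_i}{(C^*s)_i}_+ .
\end{equation}
In the variable $z=2a$, Algorithm~\ref{alg:main} reads
\begin{equation}\label{eq:AC}
\begin{cases}
x^k=J_{A/L}(z^k),\qquad g^k=L(z^k-x^k)+Cx^k\in(A+C)x^k,\\
(2LI+CW^k+W^kC^*)s^k=g^k,\qquad w^k\text{ maximizes }\ip{Ws^k}{C^*s^k}\text{ over }[0,1]^n,\\
z^{k+1}=z^k-W^k(s^k+C^*s^k/L).
\end{cases}
\end{equation}
Without the positive parts, $\mu(C)$ would be the strong monotonicity modulus of $C$.
\end{example}

\begin{example}[A variant without an inner problem]\label{ex:explicit}
Let $\|EE^*+FF^*\|\le\frac12$ and $r=G(a)$. Let $h_i$ be the vector of length $(\alpha_i(r)-\beta_i(r))_+$ in the direction of $-(E^*r)_i$, and put $\xi=T(a+h)-T(a)$. Then $\ip{r}{Eh+F\xi}\le-\|h\|^2$ and $\|Eh+F\xi\|\le\|h\|$, so
\[
\|G(a+h)\|^2\le\|r\|^2-\sum_i(\alpha_i(r)-\beta_i(r))_+^2 .
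\]
By \eqref{eq:sigma} below, the right side is at most $(1-\kappa^{-2})\|r\|^2$ on a well-posed class. This step is an explicit form of the common descent direction in Clarke's inverse function theorem \cite{Cla76}. It already converges linearly, but in Example~\ref{ex:AC} it yields only the bound $O((L/\mu)^2\log(1/\varepsilon))$. Step (ii) of Algorithm~\ref{alg:main} removes the square.
\end{example}

\subsection{Main convergence theorems}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\theta$ and $\rho$ be given by \eqref{eq:theta}.
\begin{enumerate}
\item \textup{(Convergence.)} On every instance, Algorithm~\ref{alg:main} satisfies
\[
\|G(a^k)\|\le\rho^k\|G(a^0)\|.
\]
If $\theta>0$, then $a^k\to a^*\in\zer G$ and $\|a^k-a^*\|\le\frac{\rho}{1-\rho}\|G(a^k)\|$. The associated points $x^k$ converge R-linearly to a solution of \eqref{eq:P}.
\item \textup{(Necessity.)} The class is well posed if and only if $\theta>0$. In that case
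\[
\kappa^{-2}\le\theta\le2\kappa^{-1}+\kappa^{-2}.
\]
If $\dim\cX<\infty$, then $\theta>0$ is also equivalent to each of the following:
\begin{itemize}
\item[\textup{(a)}] every instance has a solution;
\item[\textup{(b)}] for every instance, $G$ has exactly one zero;
\item[\textup{(c)}] $\min_iq_i<0$ at every nonzero point of $\cS$.
\end{itemize}
\item \textup{(Optimality.)} For every $\theta>0$ there is a class with modulus $\theta$, of the form $0\in Ax+Cx$ with two maximally monotone blocks on $\ell^2$, that has the following property. Let $k\geq1$. Consider a deterministic method that is given $a^0=0$ and $G(a^0)$, makes $k-1$ rounds of resolvent evaluations, and outputs $a^k$. Each round may contain finitely many parallel evaluations with arbitrary positive scalar stepsizes. Then $\|G(a^k)\|\geq\rho^k\|G(a^0)\|$ on some instance.
\end{enumerate}
\end{theorem}

The inner problem need not be solved accurately.

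\begin{theorem}[Cost in linear operations]\label{thm:inexact}
Scale $G$ so that $\|EE^*+FF^*\|\le\frac12$, and let $0<\theta_0\le\theta$. Step \textup{(ii)} of Algorithm~\ref{alg:main} can be replaced by a computation using $O(\theta_0^{-1/2}\log(1/\theta_0))$ products with $E,F,E^*,F^*$ and blockwise vector operations, in such a way that
\[
\|G(a^{k+1})\|\le(1-\theta_0/4)\|G(a^k)\|,\qquad\|a^{k+1}-a^k\|\le\|G(a^k)\|.
\]
The implied constant is absolute.
\end{theorem}

Solvable monotone problems can have $\theta=0$. To include them, we use the block form of the $P_*$ condition of \cite{KMNY91}; see also \cite{LX09}.

\begin{assumption}\label{ass:B}
The operator $E$ is invertible, and for some $\chi\geq1$,
\begin{equation}\label{eq:pstar}
\sum_i(q_i)_+\le\chi\sum_i(-q_i)_+\qquad\text{on }\cS .
\end{equation}
\end{assumption}

In finite dimensions \eqref{eq:pstar} implies that $E$ is invertible, since it forces $a=0$ whenever $(a,0)\in\ker[E\ F]$.

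\begin{algorithm}[Reweighted splitting with continuation]\label{alg:cont}
Normalize the residual so that $EE^*+FF^*=I$. Translate the graph of $T$ so that the starting point is $0$ and $T(0)=0$. Fix $\tau>0$ and put
\[
G_\delta(a)=Ea+(1-\delta)FT(a)-b,\qquad\delta_j=2^{-j}.
\]
For $j=0,1,\dots$, apply Algorithm~\ref{alg:main} to $G_{\delta_j}$, that is, with $(1-\delta_j)F$ in place of $F$. Start from the previous output and stop as soon as $\|G_{\delta_j}(a)\|\le\delta_j\tau$. Call the output $a^{(j)}$.
\end{algorithm}

\begin{theorem}[The $P_*$ case]\label{thm:pstar}
Suppose that Assumption~\ref{ass:B} holds and that $G(a^*)=0$. Put $d=\|a^*\|$ and $\Lambda=4\sqrt\chi\,(1+d/\tau)$. Then Algorithm~\ref{alg:cont} produces $a^{(j)}$ within a total of $14\chi2^j\ln\Lambda$ iterations, and
\[
\|G(a^{(j)})\|\le3\sqrt\chi\,(d+\tau)\,2^{-j}.
\]
The sequence $(a^{(j)})$ is bounded, and all its weak cluster points are zeros of $G$.
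\end{theorem}

Neither $\chi$ nor $d$ has to be known. The resulting order $1/k$ is optimal even for $\chi=1$, since that case contains nonexpansive fixed-point problems \cite{PaRy22}.

\section{Inclusions with the P-property}\label{sec:P}

\subsection{Convergence results}
In this subsection the $A_i$ are arbitrary maximally monotone operators.

\begin{corollary}\label{cor:P}
Consider $0\in Ax+Cx$, and let $\mu=\mu(C)$ and $L>\|C\|$.
\begin{enumerate}
\item Iteration \eqref{eq:AC} satisfies $\|g^k\|\le(1+\mu/L)^{-k/2}\|g^0\|$. In finite dimensions, $\mu>0$ if and only if $C$ has the Cartesian P-property.
\item If $\mu>0$, the residual can be reduced by a factor $\varepsilon\le\frac12$ with $O(\frac L\mu\log\frac1\varepsilon)$ resolvent evaluations per block and $O((\frac L\mu)^{3/2}\log\frac{2L}\mu\log\frac1\varepsilon)$ products with $C$ and $C^*$. In the model of Theorem~\ref{thm:main}(iii), no method guarantees a factor below $\big(\frac{L-\mu}{L+\mu}\big)^{k/2}$ for all $C$ with $\|C\|\le L$ and $\mu(C)\geq\mu$.
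\item Suppose that a solution exists and that $C$ is Cartesian $P_*(\hat\kappa)$, that is,
\[
\sum_i(-\ip{x_i}{(Cx)_i})_+\le(1+4\hat\kappa)\sum_i\ip{x_i}{(Cx)_i}_+\qquad\text{for all }x.
\]
Then Theorem~\ref{thm:pstar} applies with $\chi=1+4\hat\kappa$.
\end{enumerate}
\end{corollary}
\begin{proof}
On $\cS$ we have $q_i=-\ip{x_i}{(Cx)_i}/L$. Moreover, $E$ is invertible and $\frac12I\preceq EE^*+FF^*\preceq I$. The claims follow from \eqref{eq:mu} and Theorems~\ref{thm:main}, \ref{thm:inexact} and \ref{thm:pstar}. The lower bound is given by the coupling constructed in Section~\ref{sec:lower}, multiplied by $L$.
\end{proof}

For one-dimensional blocks, part (iii) covers all sufficient matrices \cite{Val96}. Smooth nonlinear couplings can be handled by damping.

\begin{corollary}\label{cor:smooth}
Let $\cC:\cH\to\cH$ have an $L_2$-Lipschitz derivative with $\|\cC'(x)\|\le L$ and $\mu(\cC'(x))\geq\mu>0$ for all $x$. In \eqref{eq:AC}, take $g^k=L(z^k-x^k)+\cC(x^k)$, use $C=\cC'(x^k)$ in the last two lines, and multiply the step by $t_k=\min\{1,\mu L/(4L_2\|g^k\|)\}$. Then $x^k$ converges to a zero of $A+\cC$. For $0<\varepsilon<1$, we have $\|g^k\|\le\varepsilon\|g^0\|$ after at most
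\[
32L_2\|g^0\|/\mu^2+\lceil8(L/\mu)\ln(1/\varepsilon)\rceil
\]
iterations.
\end{corollary}
\begin{proof}
Put $r^k=g^k/(2L)$. By homogeneity, the damped step $h$ is the step of Algorithm~\ref{alg:main} for the vector $t_kr^k$. Lemma~\ref{lem:step} below gives $\|h\|\le t_k\|r^k\|$, and hence $\|x^{k+1}-x^k\|\le2t_k\|r^k\|$. Since $(1+\mu/L)^{-1/2}\le1-\mu/(4L)$, the same lemma and Taylor's formula give
\[
\|r^{k+1}\|\le\Big(1-\frac{\mu t_k}{4L}\Big)\|r^k\|+\frac{L_2}{L}t_k^2\|r^k\|^2\le\Big(1-\frac{\mu t_k}{8L}\Big)\|r^k\|.
\]
If $t_k<1$, then $\|r^k\|$ decreases by at least $\mu^2/(64LL_2)$. Otherwise it contracts by the factor $1-\mu/(8L)$. This gives the count. Finally, $\sum_kt_k\|r^k\|\le8L\|r^0\|/\mu$, so the iterates converge, and the residual vanishes at the limit.
\end{proof}

\subsection{Comparisons with existing works}

\subsubsection{Fixed weights}
Suppose that $C=0$ and $P^*=R$ on $\Omega$, as in \cite{ADT26}. On $\cS$ we have $\ip xu+\ip yv=0$, so with the block-diagonal moduli $U,V,\Sigma$,
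\[
\sum_iq_i=-\ip{x}{Ux}-\ip{u}{Vu}-\|v\|^2_{\Sigma^{-1}}.
\]
Assumption C of \cite{ADT26} makes this expression nonpositive. Indeed, $U$ is monotone on $\Omega$, and either $V=0$, or $B$ is absent and $V$ is monotone on $\Omega^\perp$. Thus \eqref{eq:pstar} holds with $\chi=1$. In that regime the iteration of \cite{ADT26} is cheaper than ours and its whole main sequence converges weakly. Our theorems also cover classes for which no choice of fixed weights works.

\begin{example}\label{ex:cycle}
Let $C=I+\gamma\Gamma$ on $\mathbb R^3$, with scalar blocks, where $(\Gamma x)_i=x_{i+1}$ cyclically and $\gamma>2$. If $x_i(x_i+\gamma x_{i+1})\le0$ for all $i$, then a nonzero $x_i$ forces $x_{i+1}$ to have the opposite sign. This is impossible on an odd cycle. Hence $C$ has the P-property, and \eqref{eq:AC} converges linearly for all maximally monotone $A_1,A_2,A_3$.

On the other hand, $C$ has eigenvalues with real part $1-\gamma/2<0$. So the instance $A=0$ is not monotone in any inner product. Nor is there a nonzero $w\geq0$ with $WC+C^*W\succeq0$: one zero weight would force the others to vanish, and positive weights would define such an inner product.

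Large examples are easy to build. Direct sums of copies of $C$, with scalar blocks, have the same value of $\mu$. Also $\mu(C+C')\geq\mu(C)-\|C'\|$ for every $C'$.
\end{example}

\subsubsection{Small-gain conditions}
Consider $0\in\gamma\Gamma x+A_1(A_2x)-b$ on $\mathbb R^3$, where $A_1,A_2$ act coordinatewise and are maximally $1$-strongly monotone. With these moduli, the certificate of \cite[Remark 3.5]{QWC26} requires $\gamma<1$. After the lift $y\in A_2x$, the inequalities in Theorem~\ref{thm:main}(ii)(c) are $x_iy_i\geq x_i^2$ and $-\gamma x_{i+1}y_i\geq y_i^2$. The sign argument above shows that together they force $x=y=0$. So Algorithm~\ref{alg:main} converges linearly for every $\gamma>0$. The results of \cite{QWC26} also allow nonsmooth nonlinear couplings and minimum-gain hypotheses, which we do not treat.

\subsubsection{Methods for P-matrices}
For scalar blocks, the link between unique solvability and the P-property is classical \cite{SW69,FP03}. The constant $\mu(C)$ is a variant of the Mathias--Pang constant \cite{MP90} of $C^*$, with the maximum over blocks replaced by the sum of positive parts. A constant of this kind also appears in the interior-point analysis of \cite{KMY92}.

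Merit functions such as the D-gap function give descent methods for box-constrained problems with the P-property \cite{KF98}. They rely on $A$ being a normal cone. Interior-point methods \cite{KMNY91,EV26,MVV26} solve complementarity problems through Newton systems, with iteration bounds that grow with the dimension. Their dependence on the accuracy and on the handicap $\hat\kappa$ is better than in Theorem~\ref{thm:pstar}; a dependence $\sqrt{1+\hat\kappa}$ was recently obtained in \cite{MVV26}. We know of no earlier method that needs only resolvents of general maximally monotone blocks and attains dimension-free rates under the P-property or the $P_*$ condition.

\subsubsection{Robust control}
In finite dimensions with $E=I$, the condition $\theta>0$ says that the structured singular value of $F$ for real full blocks is less than one. Fixed weights correspond to its diagonal-scaling upper bound \cite{PD93}. For a fixed linear loop, bounds of that type are known to be necessary against time-varying uncertainty \cite{Sha94}. The secants of $T$ do vary from step to step, but Algorithm~\ref{alg:main} is a nonlinear feedback, so that obstruction does not apply. The completion of squares in Lemma~\ref{lem:step} is familiar from $H^\infty$ control \cite{BB95}, and residual-dependent multipliers occur in robust least squares \cite{EL97}. Our observation is that well-posedness alone forces the best multipliers to contract every residual, at the optimal rate.

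\section{Proofs of the main theorems}\label{sec:proof}

\subsection{Fundamental inequality}

\begin{lemma}\label{lem:step}
Let $\|F\|\le1$. Suppose that $r,s\in\cX$, $w\in[0,1]^m$ and $\eta,\vartheta\geq0$ satisfy
\[
\|r-(I+Q_w)s\|\le\eta\|r\|,\qquad\ip{s}{Q_ws}\geq\vartheta\|s\|^2 .
\]
Put $h=-WE^*s$ and $\lambda=(1+\eta)/\sqrt{1+\vartheta}$. Then $\|h\|\le\lambda\|r\|$, and
\[
\|r+Eh+F\xi\|\le(\eta+\lambda)\|r\|\qquad\text{whenever }\|\xi_i\|\le\|h_i\|\text{ for all }i .
\]
\end{lemma}
\begin{proof}
Let $\omega=\ip{s}{(I+Q_w)s}$. Then $\omega\geq(1+\vartheta)\|s\|^2$ and $\omega\le(1+\eta)\|r\|\,\|s\|$. Hence
\begin{equation}\label{eq:omega}
\sqrt\omega\le\lambda\|r\|.
\end{equation}
Since $w_i\le1$ and $\|F\|\le1$, we have
\[
\|h\|^2\le\|E^*s\|_w^2=\ip{s}{Q_ws}+\|F^*s\|_w^2\le\omega,
\]
which proves the first claim.

Because $\|\xi_i\|\le w_i\alpha_i(s)$, we can write $\xi=W^{1/2}\tilde\xi$ with $\|\tilde\xi\|\le\|E^*s\|_w$. Let $\tilde F=FW^{1/2}$, so that $\|\tilde F\|\le1$. By the definitions of $h$ and $Q_w$,
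\[
r+Eh+F\xi=\big[r-(I+Q_w)s\big]+\big[s+\tilde F(\tilde\xi-\tilde F^*s)\big].
\]
The first bracket has norm at most $\eta\|r\|$. For the second,
\begin{align*}
\|s+\tilde F(\tilde\xi-\tilde F^*s)\|^2
&\le\|s\|^2+2\ip{\tilde F^*s}{\tilde\xi-\tilde F^*s}+\|\tilde\xi-\tilde F^*s\|^2\\
&=\|s\|^2+\|\tilde\xi\|^2-\|\tilde F^*s\|^2\\
&\le\|s\|^2+\|E^*s\|_w^2-\|F^*s\|_w^2=\omega .
\end{align*}
The second claim now follows from \eqref{eq:omega}.
\end{proof}

\subsection{Convergence and well-posedness}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By \eqref{eq:inner} and \eqref{eq:theta}, Lemma~\ref{lem:step} applies to $(r^k,s^k,w^k)$ with $\eta=0$ and $\vartheta=\theta$. Take $h=a^{k+1}-a^k$ and $\xi=T(a^{k+1})-T(a^k)$. Each $T_i$ is nonexpansive, so $\|\xi_i\|\le\|h_i\|$, and $r^{k+1}=r^k+Eh+F\xi$. Thus
\[
\|r^{k+1}\|\le\rho\|r^k\|,\qquad\|a^{k+1}-a^k\|\le\rho\|r^k\|.
\]
If $\theta>0$, summing these bounds shows that $a^k$ converges to some $a^*$ and gives the stated estimate. By continuity, $G(a^*)=0$. Finally, $x^k$ is a fixed linear function of $(a^k,T(a^k))$.
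\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If $\theta>0$, part (i) shows that the class is well posed with $\kappa\le\rho/(1-\rho)$. This inequality rearranges to $\theta\le2\kappa^{-1}+\kappa^{-2}$.

Conversely, suppose that the class is well posed. Fix $\Delta\in\cD$ and a unit vector $s$, and consider the instance $T=\Delta$, $b=s$. Its zero set is a nonempty closed affine subspace, and $\|G(0)\|=1$. So it has a zero $a$ with $\|a\|\le\kappa$, and
\[
1=\ip{s}{(E+F\Delta)a}\le\kappa\|E^*s+\Delta^*F^*s\|.
\]
Minimizing over $\Delta$ with Fact~\ref{fact}(i), we obtain
\begin{equation}\label{eq:sigma}
\sum_i(\alpha_i(s)-\beta_i(s))_+^2\geq\kappa^{-2}\|s\|^2\qquad\text{for all }s\in\cX.
\end{equation}
Since $(\alpha^2-\beta^2)_+\geq(\alpha-\beta)_+^2$ for $\alpha,\beta\geq0$, it follows that $\theta\geq\kappa^{-2}$.

Now let $\dim\cX<\infty$. By compactness, $\theta=0$ if and only if some $s\neq0$ has $\alpha_i(s)\le\beta_i(s)$ for all $i$. By Fact~\ref{fact}(i), this holds if and only if $E+F\Delta$ is singular for some $\Delta\in\cD$. By the same fact, it is also equivalent to the failure of (c).

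If some $E+F\Delta$ is singular, the instance $T=\Delta$ has no solution for a suitable $b$, so (a) and (b) fail. If none is singular, then zeros exist by part (i). Two zeros $a,a'$ satisfy $T(a)-T(a')=\Delta(a-a')$ for some $\Delta\in\cD$. Then $(E+F\Delta)(a-a')=0$, so $a=a'$.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

We adapt the classical chain construction \cite{NY83}, which was used for contractions in \cite{PaRy22}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $\cX=\ell^2\oplus\ell^2$, $O(c_1,c_2)=(c_2,-c_1)$, and
\[
C=(I-\rho O)(I+\rho O)^{-1}=\frac{(1-\rho^2)I-2\rho O}{1+\rho^2}.
\]
Then $\|C\|=1$ and $\mu(C)=(1-\rho^2)/(1+\rho^2)$. With $x=a+c$ and $u=a-c$, we have
\[
u+Cx=2\rho(I+\rho O)^{-1}(\rho^{-1}a-Oc).
\]
The factor in front is a multiple of an orthogonal operator, so removing it does not change ratios of residual norms. We may therefore take $E=\rho^{-1}I$ and $F=-O$. The vector $b$ corresponds to a known constant added to $A$. We have
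\[
\Phi(s)=(\rho^{-2}\|s_1\|^2-\|s_2\|^2)_++(\rho^{-2}\|s_2\|^2-\|s_1\|^2)_+\geq(\rho^{-2}-1)\|s\|^2,
\]
with equality when $\|s_1\|=\|s_2\|$. So the modulus is $\theta$.

Fix an orthonormal family $(e_j)_{j\le0}$ in $\ell^2$ with an infinite-dimensional orthogonal complement. We will extend it by $e_1,\dots,e_k$ and set
\[
T_1=-\sum_{j<k,\ j\text{ even}}\ip{\cdot}{e_j}e_{j+1},\qquad
T_2=\sum_{j<k,\ j\text{ odd}}\ip{\cdot}{e_j}e_{j+1},
\]
\[
p^t=\Big(\sum_{j\le t,\ j\text{ even}}\rho^{-j}e_j,\ \sum_{j\le t,\ j\text{ odd}}\rho^{-j}e_j\Big),\qquad b=p^0 .
\]
The maps $T_i$ are nonexpansive and satisfy $T_i^2=0$. Up to a known shift of its argument, a resolvent with stepsize $\gamma$ at $z$ solves $(1+\gamma)a+(1-\gamma)T_ia=z$. Since $T_i^2=0$, its value is a linear combination of $z$ and $T_iz$. It therefore suffices to consider queries to $T_1$ and $T_2$.

After the queries of round $t\in\{1,\dots,k-1\}$ have been issued, choose a unit vector $e_t$ orthogonal to all earlier $e_j$ and to all query points so far. After the output, choose $e_k$ in the same way and also orthogonal to $a_1^k$ and $a_2^k$. A query $z$ of round $t$ is orthogonal to $e_j$ for all $j\geq t$. So $T_iz$ depends only on the $e_j$ with $j\le t$, and all answers are consistent with the final instance.

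In the expression $\ip{p^k}{\rho^{-1}a^k-OT(a^k)}$, the terms with $j<k$ cancel in pairs. The remaining term vanishes by the choice of $e_k$. Hence $\ip{p^k}{G(a^k)}=-\|b\|^2$. Since $\|p^k\|=\rho^{-k}\|b\|$ and $G(0)=-b$, we conclude that $\|G(a^k)\|\geq\rho^k\|G(0)\|$.
\end{proof}

\subsection{Solving the inner problem}

\begin{proof}[Proof of Theorem~\ref{thm:inexact}]
Note that $\theta_0\le\|E\|^2\le\frac12$. Let $\epsilon=\theta_0/100$. Let $\psi_\epsilon$ be the Moreau envelope, with parameter $\epsilon$, of the convex function $\psi(y,z)=\frac12\sum_i\max\{\|y_i\|^2,\|z_i\|^2\}$. Its gradient is $\epsilon^{-1}$-Lipschitz \cite[Chapter 12]{BC17}. Put
\begin{equation}\label{eq:w}
w_i=\Pi_{[0,1]}\left(\frac{(1+\epsilon)\|y_i\|-\|z_i\|}{\epsilon(\|y_i\|+\|z_i\|)}\right),\qquad
\tilde y_i=\frac{y_i}{1+\epsilon w_i},\qquad\tilde z_i=\frac{z_i}{1+\epsilon(1-w_i)},
\end{equation}
with $w_i=0$ if $y_i=z_i=0$. Then $\|\tilde y_i\|=\|\tilde z_i\|$ if $0<w_i<1$. Also $\|\tilde y_i\|\geq\|\tilde z_i\|$ if $w_i=1$, and $\|\tilde y_i\|\le\|\tilde z_i\|$ if $w_i=0$. So $(W\tilde y,(I-W)\tilde z)$ is a subgradient of $\psi$ at $(\tilde y,\tilde z)$, and $(\tilde y,\tilde z)$ is the proximal point of $(y,z)$. Therefore
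\begin{equation}\label{eq:grad}
\nabla\psi_\epsilon(y,z)=(W\tilde y,(I-W)\tilde z),\qquad
\|\nabla\psi_\epsilon(y,z)-(Wy,(I-W)z)\|\le\epsilon\|(y,z)\|.
\end{equation}

Given $r=G(a^k)$, consider
\[
f(s)=\tfrac12\|s\|^2-\tfrac12\|F^*s\|^2+\psi_\epsilon(E^*s,F^*s)-\ip rs .
\]
This function is $\frac12$-strongly convex and has an $M$-Lipschitz gradient, where $M=1+1/(2\epsilon)$. One gradient costs one product with each of $E,F,E^*,F^*$. Since $\nabla f(0)=-r$, we have $f(0)-\min f\le\|r\|^2$.

After $t$ steps from $0$, Nesterov's method \cite[Section 2.2]{Nes04} gives
\[
f(s)-\min f\le2\big(1-(2M)^{-1/2}\big)^t\big(f(0)-\min f\big).
\]
Also $\|\nabla f(s)\|^2\le2M(f(s)-\min f)$. So $O(\epsilon^{-1/2}\log(1/\epsilon))$ steps produce $s$ with $\|\nabla f(s)\|\le\epsilon\|r\|$. Strong convexity then gives $\|s\|\le2(1+\epsilon)\|r\|$.

Let $w$ be given by \eqref{eq:w} at $(y,z)=(E^*s,F^*s)$. By \eqref{eq:grad} and $\|[E\ F]\|^2\le\frac12$,
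\[
\|(I+Q_w)s-r\|\le\|\nabla f(s)\|+\tfrac\epsilon2\|s\|\le3\epsilon\|r\|.
\]
If $\alpha_i>(1+\epsilon)\beta_i$ then $w_i=1$, and if $\beta_i>(1+\epsilon)\alpha_i$ then $w_i=0$. In all other blocks, $|\alpha_i^2-\beta_i^2|\le\epsilon(\alpha_i^2+\beta_i^2)$. Hence
\[
\ip{s}{Q_ws}\geq\Phi(s)-\tfrac\epsilon2\|s\|^2\geq0.99\,\theta_0\|s\|^2 .
\]
Apply Lemma~\ref{lem:step} with $\eta=3\epsilon$ and $\vartheta=0.99\,\theta_0$. Since $(1+\vartheta)^{-1/2}\le1-\vartheta/3$ on $[0,\frac12]$, we obtain
\[
\eta+\lambda\le1-0.33\,\theta_0+6\epsilon\le1-\theta_0/4,
\]
which proves both inequalities.
\end{proof}

\subsection{The $P_*$ case}

Condition \eqref{eq:pstar} is equivalent to the following statement:
\begin{equation}\label{eq:primal}
\text{if }Ea+Fc=0,\text{ then }\|a\|_w\le\|c\|_w\text{ for some }w\in[1,\chi]^m .
\end{equation}
The modulus involves adjoints, so we need to transpose \eqref{eq:primal}. The next lemma does this without changing $\chi$. It is a block and Hilbert space version of V\"aliaho's theorem that a sufficient matrix and its transpose have the same handicap \cite{Val97}. The proof is in Appendix~\ref{app:dual}.

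\begin{lemma}\label{lem:dual}
For a bounded operator $K$ on $\cX$, let
\[
\nu(K)=\sup_{c\neq0}\ \min_{w\in[1,\chi]^m}\frac{\|Kc\|_w}{\|c\|_w}.
\]
Then $\nu(K^*)=\nu(K)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pstar}]
\emph{Step 1: the modulus of $G_\delta$ is at least $\delta/(2\chi)$ for $0<\delta\le1$.}
Let $K=-E^{-1}F$. By \eqref{eq:primal} and Lemma~\ref{lem:dual}, $\nu(K^*)\le1$. Since $K^*E^*s=-F^*s$, every $s$ admits $w\in[1,\chi]^m$ with $\|F^*s\|_w\le\|E^*s\|_w$. For this $w$ we have $2\|E^*s\|_w^2\geq\|E^*s\|^2+\|F^*s\|^2=\|s\|^2$, and so
\[
\sum_i\big(\alpha_i^2-(1-\delta)^2\beta_i^2\big)_+
\geq\frac1\chi\Big(\|E^*s\|_w^2-(1-\delta)^2\|F^*s\|_w^2\Big)
\geq\frac\delta\chi\|E^*s\|_w^2\geq\frac{\delta}{2\chi}\|s\|^2 .
\]
In particular, every stage terminates.

\emph{Step 2: an a priori bound.}
Let $a\in\cX$ and $g=G_\delta(a)$. The pair
\[
\big(a-a^*-E^*g,\ (1-\delta)T(a)-T(a^*)-F^*g\big)
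\]
lies in $\ker[E\ F]$. By \eqref{eq:primal} and blockwise nonexpansiveness, some $w\in[1,\chi]^m$ satisfies
\[
\|a-a^*\|_w\le(1-\delta)\|a-a^*\|_w+\delta\|T(a^*)\|_w+\|E^*g\|_w+\|F^*g\|_w .
\]
Since $\|T(a^*)\|\le d$, this gives $\|a-a^*\|\le\sqrt\chi\,(d+\sqrt2\|g\|/\delta)$. The stopping rule now yields
\[
\|T(a^{(j)})\|\le\|a^{(j)}\|\le2\sqrt\chi\,(d+\tau).
\]
Consequently,
\[
\|G(a^{(j)})\|\le\delta_j\tau+\delta_j\|T(a^{(j)})\|\le3\sqrt\chi\,(d+\tau)\,\delta_j .
\]

\emph{Step 3: counting iterations.}
Stage $0$ starts with residual $\|b\|\le\sqrt2\,d\le\Lambda\tau$. Stage $j+1$ starts with residual at most
\[
\delta_j\tau+\delta_{j+1}\|T(a^{(j)})\|\le\Lambda\delta_{j+1}\tau .
\]
So each stage has to reduce its residual by a factor of at most $\Lambda$. By Step 1 and Theorem~\ref{thm:main}(i), stage $j$ takes at most
\[
\left\lceil\frac{2\ln\Lambda}{\ln(1+\delta_j/(2\chi))}\right\rceil\le\lceil6\chi2^j\ln\Lambda\rceil\le7\chi2^j\ln\Lambda
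\]
iterations. Summing over the stages gives the stated count.

\emph{Step 4: cluster points.}
Let $a^{(j)}\rightharpoonup\bar a$ along a subsequence. Passing to a further subsequence, we may assume that $c^{(j)}:=T(a^{(j)})\rightharpoonup\bar c$ and that the limits
\[
\zeta_i=\lim\big(\|a_i^{(j)}-\bar a_i\|^2-\|c_i^{(j)}-\bar c_i\|^2\big)
\]
exist. Since $g^j:=G(a^{(j)})\to0$, we have $E\bar a+F\bar c=b$. Nonexpansiveness and weak convergence give
\[
\|a_i^{(j)}-\bar a_i\|^2\geq\|c_i^{(j)}-T_i(\bar a_i)\|^2=\|c_i^{(j)}-\bar c_i\|^2+\|\bar c_i-T_i(\bar a_i)\|^2+o(1).
\]
Thus $\zeta_i\geq\|\bar c_i-T_i(\bar a_i)\|^2\geq0$.

Apply \eqref{eq:pstar} to $(a^{(j)}-\bar a-E^*g^j,\ c^{(j)}-\bar c-F^*g^j)\in\ker[E\ F]$ and pass to the limit. This gives $\sum_i\zeta_i\le0$. Hence $\bar c=T(\bar a)$, and $G(\bar a)=0$.
\end{proof}

\section{Concluding remarks}

For composite semimonotone inclusions, linear convergence of splitting extends to every well-posed class. The algorithm finds its weights one step at a time, and its worst-case rate at a given modulus is that of the Banach iteration. This does not give a polynomial-time algorithm for P-matrix complementarity problems, since $\theta$ can be exponentially small in the input size.

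Three questions remain. First, our rate is exact in terms of $\theta$. In terms of $\kappa$, the upper bound on the number of rounds per halving of the residual is quadratic, while our lower bound is linear. Second, we do not know whether the exponent $3/2$ in the number of matrix-vector products can be reduced. Third, in the $P_*$ case we prove that all weak cluster points are solutions, but not that the whole sequence converges.

\appendix

\section{Proof of Lemma~\ref{lem:chart}}\label{app:chart}

(i) Substituting $u=z-Dx$ gives
\[
q_{U,V}(x,u)=-\ip{x}{Yx}+\ip{x}{(I+2DV)z}-\ip{z}{Vz}=\|z\|_S^2-\|x-Zz\|_Y^2 .
\]
The map $(x,u)\mapsto(a,c)$ is a composition of linear isomorphisms. Thus semimonotone graphs correspond to graphs of nonexpansive maps defined on subsets. By the Kirszbraun--Valentine theorem \cite{BC17}, every such map has a nonexpansive extension to the whole space. Hence maximality corresponds to full domain. Given $a$, the point $x$ is determined by $z=S^{-1/2}a\in(A+D)x$.

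(ii) This follows from the identity
\[
\ip yv-\|v\|_{\Sigma^{-1}}^2=\tfrac14\|y\|_\Sigma^2-\|v-\tfrac12\Sigma y\|_{\Sigma^{-1}}^2 .
\]

(iii) Let $d_0=2\|U\|+2$. Split the space into the spectral subspaces of $V$ for $[-1/(2d_0),\infty)$ and for its complement. Both subspaces reduce $U$. On the first, take $D=d_0I$. Then $Y\succeq(d_0-\|U\|-d_0/2)I=I$. On the second, take $D=-\frac12V^{-1}$. Then $Y=(I-4UV)(-4V)^{-1}\succ0$. All these operators commute, so $S=\frac14Y^{-1}(I-4UV)\succ0$. \qed

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

By symmetry and homogeneity, it suffices to show that $\nu(K^*)=1$ implies $\nu(K)\geq1$. Let
\[
\varphi(t)=\max_{w\in[1,\chi]^m}\big(\|t\|_w^2-\|K^*t\|_w^2\big).
\]
Since $\nu(K^*)=1$, we have $\varphi\geq0$, and there are unit vectors $r^k$ with $\varphi(r^k)\to0$.

Fix $\eta>0$ with $\eta\chi\|K\|^2<1$. The function $t\mapsto\|t-r^k\|^2+\eta\varphi(t)$ is a maximum of uniformly strongly convex quadratics, so it has a minimizer $t^k$. Comparison with $t=r^k$ shows that $\|t^k-r^k\|\to0$. By Fact~\ref{fact}(ii), there is $w^k$ attaining $\varphi(t^k)$ such that
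\[
\eta\,(W^k-KW^kK^*)t^k=r^k-t^k\to0 .
\]
We now drop the index $k$ and put $c=WK^*t$. Then $Kc=Wt+o(1)$. In particular, $\|c\|$ is bounded and bounded away from zero.

Let $\zeta_i=\|t_i\|^2-\|(K^*t)_i\|^2$. Since $w$ is a maximizer, $w_i=\chi$ when $\zeta_i>0$, and $w_i=1$ when $\zeta_i<0$. For any $w'\in[1,\chi]^m$, it follows that $w_i'w_i\geq\chi$ in the first case and $w_i'w_i\le\chi$ in the second. Uniformly in $w'$, we therefore have
\[
\|Kc\|_{w'}^2-\|c\|_{w'}^2=\sum_iw_i'w_i^2\zeta_i+o(1)\geq\chi\sum_iw_i\zeta_i+o(1)=\chi\varphi(t)+o(1)\geq o(1).
\]
Dividing by $\|c\|_{w'}^2$ and letting $k\to\infty$ gives $\nu(K)\geq1$. \qed

\end{document}
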